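# Nearly On-Policy Average-Reward Evaluation Has a Tower-Type Sample Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the reward rate of a policy can be estimated from $n$ independent off-policy transitions in a favorable case. The differential value function is exactly linear in known features, the target chain mixes in $\tau$ steps, and the sampling distribution is everywhere within a factor $1+\varepsilon$ of the stationary distribution. When $\varepsilon\tau$ is below a constant, the minimax error is of order $n^{-1/2}$. When $\varepsilon\tau$ is above a larger constant, the optimal exponent of $n$ is the reciprocal of a tower of twos of height $\tau-\Theta(1/\varepsilon)+O(1)$. The lower bound applies to every estimator and uses two features, a known reward function, and uniform sampling. The matching upper bound uses no density ratio and rests on an $L^p$ inequality for mixing chains. For the corresponding discounted problem, the same estimator has an exponent that is only inversely linear in the horizon.

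## 1 Introduction

Evaluating a policy in an average-reward Markov decision process (MDP) means estimating its *reward rate* and its *differential value function*. If transitions are sampled from the policy's stationary distribution $d_\pi$, averaging the rewards gives the reward rate. If they come from another distribution $d_\mu$, one can reweight them by the *density ratio* $d_\pi/d_\mu$, but one must then model that ratio.

Zhang, Wan, Sutton, and Whiteson (2021) showed that one can model the value function instead. Their algorithms, Diff-GQ1 and Diff-GQ2, converge to the temporal difference (TD) fixed point when it is unique. Their error bounds require $d_\mu$ to be close to $d_\pi$, where closeness is expressed by a matrix inequality involving the features (their Assumption 4.4, after Kolter, 2011). Under that condition they obtain a finite sample rate with a fixed exponent, and bounds comparable to those for discounted problems.

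In this paper, we determine how far such guarantees extend when closeness has its literal meaning: the two distributions agree up to a factor $1+\varepsilon$ at every state-action pair. This is much stronger than the one-sided coverage under which offline evaluation is known to be hard (Foster et al., 2022; Jia et al., 2024). We also grant that the features represent the value function exactly and that the chain mixes in $\tau$ steps from every start.

*Once $\varepsilon$ exceeds a constant multiple of $1/\tau$, the number of samples needed for accuracy $\delta$ is polynomial in $1/\delta$, but the degree of the polynomial is a tower of twos of height about $\tau$.* We prove both directions. For fixed $\varepsilon$, the heights in the two bounds differ by an additive constant. The effect appears already for small parameters: with mixing time 10 and a density ratio between $1/2$ and $2$, the optimal exponent of $n$ is below $10^{-300000}$.

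*The tower is absent under discounting.* With effective horizon $\tau$ and the same closeness and representation assumptions, the degree is $O(\tau)$. Thus, outside the matrix condition of Zhang et al. (2021), value-based evaluation is much harder for average rewards than for discounted ones.

## 2 Background

We write $c,C$ for positive absolute constants and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural unless marked. The tower function is
$$\operatorname{tow}(0)=1,\qquad \operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}.$$

Consider a finite MDP with reward function $r$ and a target policy $\pi$. Let $z=(s,a)$ denote a state-action pair, $P$ the transition matrix on such pairs under $\pi$, and $d_\pi$ its stationary distribution. The reward rate is $r_\pi=d_\pi^\top r$. The differential value function $q_\pi$ is determined up to a constant by
$$q_\pi=r-r_\pi\mathbf 1+Pq_\pi. \tag{1}$$

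The data are $n\ge2$ independent copies of $(Z,R,Z')$, where $Z\sim d_\mu$, $R=r(Z)$, and $Z'\sim P(Z,\cdot)$. We write $\mathbb E_n$ for the sample average. Expectations and $L^2$ norms under $d_\mu$ and $d_\pi$ are denoted by $\mathbb E_\mu,\mathbb E_\pi$ and $\|\cdot\|_\mu,\|\cdot\|_\pi$. A feature map $x$, with feature matrix $X$, has at most $K$ coordinates. Inside expectations, $x=x(Z)$ and $x'=x(Z')$.

Fix an integer $\tau\ge1$ and a number $\varepsilon\in(0,1]$.

**Assumption 2.1.** $\|P^\tau(z,\cdot)-d_\pi\|_{\rm TV}\le 1/4$ for every $z$.

**Assumption 2.2.** $d_\mu(z)>0$ and $(1+\varepsilon)^{-1}\le d_\mu(z)/d_\pi(z)\le1+\varepsilon$ for every $z$.

**Assumption 2.3.** $|r(z)|\le1$ and $\|x(z)\|\le1$ for every $z$, and $q_\pi-Xw^*$ is constant for some $\|w^*\|\le1$.

The minimax error and its exponent are
$$\mathcal R_n=\inf_{\hat r}\ \sup\ \mathbb E|\hat r-r_\pi|,\qquad \alpha=\liminf_{n\to\infty}\frac{\log(1/\mathcal R_n)}{\log n}.$$
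The supremum is over all finite instances satisfying Assumptions 2.1–2.3. The estimator knows everything about the instance except its transition kernel. We measure the error of a value estimate $\hat q$ by
$$\operatorname{err}(\hat q)=\inf_{t\in\mathbb R}\|\hat q-q_\pi-t\mathbf 1\|_\mu.$$

The next three sections establish the following result.

**Theorem 1.** *Fix $K\ge2$. If $\varepsilon\tau\le1/25$, then $\alpha=1/2$. If $\varepsilon\tau\ge320$, then*
$$\operatorname{tow}\Big(\tau-\Big\lceil\frac{320}{\varepsilon}\Big\rceil\Big)\ \le\ \frac1\alpha\ \le\ \operatorname{tow}\Big(\tau-\Big\lfloor\frac1{64\varepsilon}\Big\rfloor+5\Big).$$
*The same statements hold with $\limsup$ in the definition of $\alpha$.*

## 3 Excursion Chains

We begin with the chains behind the lower bound. Such a chain mostly rests at a base state. Occasionally it makes an excursion of $\tau$ steps, during which a visible *level* rises to a random height and then falls. The features reveal the level but not the phase of the excursion.

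Let $\beta=1/(8\tau)$. A *profile* consists of a rational $\theta\in(0,1)$, integer *depths*
$$v_1>\dots>v_{t^*}=0<\dots<v_\tau,$$
and rational *weights* $\omega_1,\dots,\omega_\tau$ satisfying
$$\sum_t\omega_t=\tau,\qquad \frac{1+\beta}{1+\varepsilon}\le\omega_t\le(1-\beta)(1+\varepsilon). \tag{2}$$
An excursion has height $k$ with probability proportional to $\theta^k$. In phase $t$ its level is $(k-v_t)_+$, and the sampling distribution multiplies the stationary mass of that phase by $\omega_t$.

Among samples at a given positive level, phase $t$ therefore has frequency proportional to $\omega_t\theta^{v_t}$. Apart from the final return to the base, the mean change of level is proportional to
$$\Gamma=\sum_{t<\tau}\omega_t\theta^{v_t}(v_t-v_{t+1}).$$
Favoring the rising phases can make $\Gamma$ positive. A phase of depth $v$ can drop a small multiple of $\theta^{-v}$ levels without changing this sign, so the depth can be exponentiated at every step. In the data, the level then appears to climb steadily, and a direct return from a positive level to the base is almost never seen.

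**Proposition 1.** *For a profile with $\Gamma>0$, put*
$$a=\frac{\omega_\tau\theta^{v_\tau}}{\Gamma},\qquad J=\Big\lceil\frac{\log n}{\log(1/\theta)}\Big\rceil,\qquad \gamma=\min\Big\{\frac\Gamma\tau,\ \frac{\beta(1-\theta)\theta^{v_1+1}}2\Big\},$$
*and $H=\gamma^{-1}(J+v_1)e^{a(J+v_1)}$. There is a family of instances satisfying Assumptions 2.1–2.3 with $K=2$ on which all estimators obey*
$$\sup\mathbb E|\hat r-r_\pi|\ge\frac{\beta}{8H},\qquad \sup\mathbb E\operatorname{err}(\hat q)\ge\frac{\beta}{24H}.$$
*The instances share their states, rewards, and features, and $d_\mu$ is uniform. The features are centered under $d_\mu$, and their covariance has least eigenvalue at least $1/(40H^2)$. In each instance the TD fixed point is unique and equals $(r_\pi,w^*)$.*

The proof is in Section A.1. A small profile already shows the effect.

**Example 1 (Mixing in ten steps).** Take $\tau=10$, $\varepsilon=1$, $\theta=1/2$, and
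$$v=(3,\,2,\,1,\,0,\,1,\,2,\,4,\,8,\,24,\,24+2^{20}).$$
Give the first three phases weight $15/8$ and the others weight $5/8$. Then
$$\Gamma=\tfrac{15}8\big(\tfrac18+\tfrac14+\tfrac12\big)-\tfrac58\big(1+\tfrac12+\tfrac12+\tfrac14+\tfrac1{16}+\tfrac1{16}\big)=\tfrac5{32},$$
so $a=2^{-22-2^{20}}$ and $\gamma=1/5120$. Proposition 1 gives
$$\mathcal R_n\ge\frac{3\cdot10^{-7}}{4+\log_2n}\;n^{-10^{-300000}}.$$
In particular, $2^{290}$ samples do not suffice for error $10^{-9}$.

## 4 A Tower-Type Lower Bound

When $\varepsilon$ is small, the rising phases can be favored only slightly, so the excursion must turn slowly at its top. A turn lasting $O(1/\varepsilon)$ steps is enough to make $\Gamma$ positive. Each remaining step adds one exponential to the depth.

**Theorem 2.** *Let $K\ge2$, $\varepsilon\tau\ge320$, and $T=\operatorname{tow}(\tau-\lceil320/\varepsilon\rceil)$. For every $n\ge2$,*
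$$\mathcal R_n\ \ge\ \frac{c\,\varepsilon^8}{\tau^2}\cdot\frac{n^{-1/T}}{\log n}.$$
*The same bound holds for estimating the differential value function. The hard instances have all the properties in Proposition 1.*

Section A.2 gives the profile and the proof. The prefactor is polynomial in $\varepsilon$ and $1/\tau$, so the theorem is also informative before the asymptotic regime. Up to that prefactor, the error stays above $1/\log n$ for all $n\le e^T$.

**Consequences for TD Fixed Points.** On each hard instance the fixed point sought by Diff-GQ1 and Diff-GQ2 is unique and exact. The obstacle is lack of information, and no change of algorithm removes it.

Allowing a polynomial dependence on the conditioning of the features does not help either. The least eigenvalue $\lambda_{\min}$ of their covariance exceeds the square of the error bound in Proposition 1. Hence any sample bound that is polynomial in $1/\delta$ and $1/\lambda_{\min}$ must have degree at least $cT$.

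**Small Mismatch.** The condition $\varepsilon\tau\ge320$ is optimal up to its constant. Let $\tilde x=x-\mathbb E_\mu x$ and $\Sigma=\mathbb E_\mu[\tilde x\tilde x^\top]$. Using a pseudoinverse if necessary, define
$$\hat w\in\arg\min_{\|w\|\le1}\big\|\Sigma^{-1/2}\mathbb E_n[\tilde x\,(R+(x'-x)^\top w)]\big\|,\qquad \hat r=\mathbb E_n[R+(x'-x)^\top\hat w]. \tag{3}$$
This minimizes an empirical version of the objective $\mathrm{MSPBE}_2$ of Zhang et al. (2021), with centered features.

**Proposition 2.** *If Assumptions 2.1–2.3 hold and $\varepsilon\tau\le1/25$, the estimator (3) satisfies $\mathbb E|\hat r-r_\pi|\le10\sqrt{K/n}$. For all $\varepsilon$ and $\tau$, $\mathcal R_n\ge c\varepsilon/\sqrt n$.*

The proof is in Section A.3.

## 5 Half-Space Differential $Q$ Evaluation

We next show that the tower is also sufficient. A TD fixed point makes the TD error orthogonal to affine functions of the features. We ask instead that it be nearly orthogonal to the indicator of every half-space:
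$$(\hat w,\hat r)\in\arg\min_{\|w\|\le1,\ |\bar r|\le1}\ \max_{u,\,t}\ \Big|\mathbb E_n\big[1\{u^\top x\ge t\}\,\big(R-\bar r+(x'-x)^\top w\big)\big]\Big|. \tag{4}$$
This estimator uses none of $d_\mu$, $\varepsilon$, and $\tau$.

Mixtures of these indicators include high powers of the positive part of the value error. The following inequality shows that a sufficiently high power always detects that error. Set
$$p=\operatorname{tow}\big(4+\max\{0,\ \tau-\lfloor1/(64\varepsilon)\rfloor\}\big).$$

**Lemma 1.** *Under Assumptions 2.1 and 2.2, every $g\ge0$ with $d_\pi(g=0)\ge1/2$ satisfies*
$$\mathbb E_\mu\big[g^{p-1}(g-Pg)\big]\ \ge\ \frac{16\varepsilon^2}{p}\,\mathbb E_\pi[g^p].$$

*Proof (Sketch).* Start the chain from the distribution proportional to $d_\pi g^p$. If the inequality fails, $g^p$ typically falls by at most a constant factor during the first $\lfloor1/(64\varepsilon)\rfloor$ steps. After that, if it has fallen by at most a factor $L$, it is unlikely to fall by more than $e^{L^2}$ in the next step. So $g$ is very likely still positive at time $\tau$, which contradicts mixing. Section A.4 has the full proof. ∎

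**Theorem 3.** *Let $\chi=K\log n/n$. Under Assumptions 2.1–2.3, the estimator (4) satisfies*
$$\mathbb E|\hat r-r_\pi|\le C\Big(\frac{\chi}{\varepsilon^4}\Big)^{1/(2p)},\qquad \mathbb E\operatorname{err}(X\hat w)\le \frac{Cp}{\varepsilon^2}\Big(\frac{\chi}{\varepsilon^4}\Big)^{1/(2p)}.$$
*If $\chi<1$, it also satisfies $\mathbb E|\hat r-r_\pi|\le C/\log(1/\chi)$.*

The proof is in Section A.5. For fixed $K$, the last bound matches Theorem 2 on the range $n\le e^T$, up to the polynomial prefactor. Since $2p\le2^p$, Theorem 1 follows from Theorem 2, Proposition 2, and Theorem 3.

**Comparison with Discounting.** Take a discounted problem with kernel $P_0$, initial distribution $\nu$, and discount factor $1-1/\tau$. It is the average-reward problem for the restarted chain
$$P=(1-1/\tau)P_0+\mathbf 1\nu^\top/\tau.$$
Its normalized return is $r_\pi$, its discounted occupancy is $d_\pi$, and its value function solves (1). This chain mixes within $2\tau$ steps, yet it produces no tower.

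**Proposition 3.** *Replace Assumption 2.1 by the entrywise inequality $P\ge\mathbf 1\nu^\top/\tau$ for some distribution $\nu$. Then (4) satisfies*
$$\mathbb E|\hat r-r_\pi|\le C\tau(\chi/\varepsilon^4)^{1/(258\tau)}.$$

The proof is in Section A.6.

## 6 Related Work and Discussion

The closest lower bounds concern realizable value functions in discounted or finite-horizon problems. Wang et al. (2021) prove a bound exponential in the horizon under feature coverage. Foster et al. (2022) prove a bound that grows with the number of states under one-sided concentrability. Jia et al. (2024) identify coverage in an aggregated chain as the governing quantity and show that it can be exponential in the horizon. None of these results imposes a two-sided density ratio near one.

We borrow from the last two works the technique of hiding latent states among many indistinguishable copies, and the focus on the aggregated chain. The excursion profiles, the tower, and its matching upper bound are the contributions here.

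Amortila et al. (2026) and Li and Jiang (2026) give upper bounds under realizability in terms of coverage of the dynamics projected onto the features. Zhao and Qin (2026) show that the coefficient of Amortila et al. can diverge under bounded one-sided coverage. Van der Laan and Kallus (2026) restore contraction by estimating occupancy weights. Theorem 1 gives the worst case over all estimators when the ratio is known to be near one but has no further model.

Hu and Wager (2023) and Mehrabi and Wager (2024) also find average-reward exponents that depend on mixing. They assume one-step contraction and allow unbounded stationary ratios, and their exponent is inversely linear in the mixing time.

The estimator (4) belongs to the family of minimax Bellman-residual tests (Uehara et al., 2020). It is close in spirit to the piecewise-constant tests of Xie and Jiang (2021) and the indicator tests of Stute (1997). The $L^2$ bound (8) is a version of Chatterjee (2023, Theorem 1.4), and the convexity step (9) goes back at least to Diaconis and Saloff-Coste (1996). Towers also arise, through Ramsey theory, for runs in sliding-window processes (Alon and Feldheim, 2014). Our proofs do not use those results.

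Our results have several limitations:

- They are minimax statements, and the hard instance grows with $n$.
- For $1/25<\varepsilon\tau<320$, Theorem 3 applies, but we do not determine the exponent.
- We do not give an efficient algorithm for (4) when $K$ is large.
- As in Zhang et al. (2021), transitions are independent and $d_\mu$ need not be stationary for a behavior policy. The lower bound does not cover trajectory data.

## 7 Conclusion

We determined the tower height of the minimax exponent for average-reward evaluation with exact linear features and nearly stationary data. The parametric rate survives a mismatch of order $1/\tau$. Beyond that scale, evaluation without a density ratio is still possible at a polynomial rate, but the degree of the sample complexity is a tower whose height is essentially the mixing time.

## A Proofs

We use Le Cam's two-point inequality in the following form. Suppose two data laws are at total variation distance at most $\xi$, and their targets are at distance $2\delta$ in a pseudometric. Then every estimator has expected error at least $(1-\xi)\delta$ under one of the laws. Each law may be a mixture of instances sharing one target.

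### A.1 Proof of Proposition 1

All instances have a single action.

**Step 1: The excursion chain.** The states $h$ are a base state $\circ$ and the pairs $(k,t)$ with $0\le k\le J+v_1$ and $1\le t\le\tau$. Let $m_k\propto\theta^k$ be a probability distribution on this range of $k$. Define a kernel $Q$ as follows.

- From $\circ$, stay with probability $1-\beta$, and move to $(k,1)$ with probability $\beta m_k$.
- From $(k,t)$ with $t<\tau$, move to $(k,t+1)$.
- From $(k,\tau)$, move to $\circ$.

Since $\tau\beta=1/8$, the stationary law is $d_0(\circ)=8/9$ and $d_0(k,t)=\frac89\beta m_k$. By (2), the formulas
$$\mu_0(\circ)=d_0(\circ),\qquad\mu_0(k,t)=\omega_td_0(k,t)$$
define a probability distribution with rational entries. The interval in (2) contains 1, because the weights average to 1.

Define levels by $\ell(\circ)=0$ and $\ell(k,t)=(k-v_t)_+$. Then
$$\mu_0(\ell\ge J)\le\tau\beta\sum_{k\ge J}m_k\le\frac{\theta^J}8\le\frac1{8n}. \tag{5}$$

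**Step 2: The level chain climbs.** Let $\bar Q(j,\cdot)$ be the law of $\ell(h')$ given $\ell(h)=j$, where $h\sim\mu_0$ and $h'\sim Q(h,\cdot)$. Put $F(j)=(e^{aj}-1)/a$. We claim that
$$(\bar QF-F)(j)\ge\gamma\qquad(0\le j<J). \tag{6}$$

At level 0, the transition $\circ\to(v_1+1,1)$ has conditional probability at least $\frac89\beta(1-\theta)\theta^{v_1+1}$. It raises $F$ by $F(1)\ge1$, and no transition lowers $F$. This proves (6) for $j=0$.

At a level $1\le j<J$, the states are the pairs $(j+v_t,t)$ with $j+v_t\le J+v_1$. Their conditional probabilities are $\omega_t\theta^{v_t}/W_j$, with normalizer $W_j\le\tau$. As $F$ is increasing and convex on $\mathbb R$, a phase $t<\tau$ changes $F$ by at least $(v_t-v_{t+1})e^{aj}$. Phase $\tau$ changes it by $-F(j)$.

A phase missing from level $j$ has $v_t>v_1$. It therefore comes after $t^*$, and its term is negative. Including the missing terms can only lower the sum, so
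$$W_j(\bar QF-F)(j)\ge\Gamma e^{aj}-\omega_\tau\theta^{v_\tau}\frac{e^{aj}-1}a=\Gamma.$$
This proves (6).

Let $S(j)$ be the expected time for $\bar Q$ to reach a level at least $J$ from level $j$. Optional stopping and (6) give $0\le S\le F(J+v_1)/\gamma\le H$. Let $f(h)$ be $-S(\ell(h))/H$ plus the constant that makes $\mathbb E_{\mu_0}f=0$. Then $\max f-\min f\le1$, and $f$ is maximal on $\{\ell\ge J\}$.

Define $b=\frac12(Qf-f-1/H)$. Since $H\ge1$, we have $|b|\le1$. Since $\bar QS-S=-1$ below level $J$,
$$\mathbb E_{\mu_0}[b\mid\ell=j]=0\qquad(j<J). \tag{7}$$

**Step 3: Two reward rates.** For $\sigma\in\{-1,1\}$, define a kernel $P_\sigma$ on pairs $(h,y)$ with $y\in\{-1,1\}$.

- With probability $1-\beta$, draw $h'\sim Q(h,\cdot)$ and an independent uniform $y'$.
- With probability $\beta$, *pause*: keep $h'=h$ and draw $y'$ with mean $-\sigma b(h)$.

Take sampling probabilities $\mu_0(h)/2$, reward $r=y/2$, and features $x=(y,f(h))/\sqrt2$. Put $\lambda=\beta/(2(1-\beta))$ and $q_\sigma=(y+\sigma\lambda f)/2$. Then
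$$r+P_\sigma q_\sigma-q_\sigma=\frac\sigma2\big[-\beta b+\lambda(1-\beta)(Qf-f)\big]=\frac{\sigma\beta}{4H}.$$
So the reward rate is $\sigma\beta/(4H)$, and Assumption 2.3 holds with $w^*=(1,\sigma\lambda)/\sqrt2$.

The stationary law is $d_0(h)(1-\sigma\beta yb(h))/2$. Together with (2), this gives Assumption 2.2.

From any start, with probability at least $1-2\beta\tau=3/4$, the next $\tau$ steps contain no pause and no new excursion. The chain is then at $\circ$ with a uniform $y$. Thus every row of $P_\sigma^\tau$ dominates one common measure of mass $3/4$. So does the stationary law, which is a mixture of these rows. Assumption 2.1 follows.

**Step 4: Hiding the phase.** Choose $N$ so that every $N\mu_0(h)/2$ is an integer of size at least $32n^2$. Replace $(h,y)$ by that many copies, and let each transition select a uniform copy of its destination. The sampling distribution is now uniform on $N$ states, and the conclusions of Step 3 are unchanged.

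Call $(\ell(h),y)$ the *class* of a state. Rewards, features, and $q_\sigma$ depend only on the class. Our family consists of the two chains, relabeled by all permutations of the states that preserve classes. For each $\sigma$, consider the mixture given by a uniformly random such permutation.

Given a current class $(j,y)$ with $j<J$, equation (7) shows that the next class is $(j',y')$ with probability
$$\tfrac12\big[(1-\beta)\bar Q(j,j')+\beta1\{j'=j\}\big].$$
This does not depend on $\sigma$. By (5), the two laws of the sequence of classes in the whole sample are at total variation distance at most $1/8$.

Given the pairs $(h,y)$ of the $2n$ sampled states, their copies are independent and uniform. Hence some state repeats with probability at most $\binom{2n}2/(32n^2)\le1/16$. If none repeats, the random permutation makes the observed sequence uniform among repetition-free sequences with the given classes.

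Each mixture is therefore within $1/16$ of the same randomized function of its class sequence. The two mixtures are at distance at most $1/8+2/16=1/4$. Le Cam's inequality gives a reward-rate error of at least $\frac34\cdot\frac\beta{4H}\ge\frac\beta{8H}$.

**Step 5: The remaining claims.** By (5), (7), and Jensen's inequality,
$$\mathbb E(f(h')-f(h))^2\ge\frac1{2H^2}\qquad\text{for }h\sim\mu_0,\ h'\sim Q(h,\cdot).$$
Since $\mu_0Q\le2d_0\le4\mu_0$, the left side is at most $10\|f\|_\mu^2$. Hence $\|f\|_\mu^2\ge1/(20H^2)$.

The feature covariance is $\frac12\operatorname{diag}(1,\|f\|_\mu^2)$, which gives the eigenvalue bound. Also $q_1-q_{-1}=\lambda f$, so Le Cam's inequality gives a value error of at least $\frac38\lambda\|f\|_\mu\ge\beta/(24H)$.

Finally, a TD fixed point is a pair $(\bar r,w)$ whose TD error $R-\bar r+(x'-x)^\top w$ is orthogonal to $1$ and $x$. The true pair is one. For centered features, it is the only one if $\mathbb E_\mu[x(Px-x)^\top]$ is invertible. We have $\mathbb E_\mu[y(Py-y)]=-1$ and $\mathbb E_\mu[y(Pf-f)]=0$. By centering and (7),
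$$\mathbb E_\mu[f(Pf-f)]=2(1-\beta)\,\mathbb E_\mu[fb\,1\{\ell\ge J\}]<0,$$
because $f=\max f>0$ and $b<0$ on $\{\ell\ge J\}$. The matrix is thus triangular with nonzero diagonal. ∎

### A.2 Proof of Theorem 2

Let $M=2^\kappa$ be the power of two in $[40/\varepsilon,80/\varepsilon)$. Then $M\ge64$ and $\tau>4M$. Take $\theta=1-3/M$, so that $1/32\le\theta^M\le1/16$. Define
$$u_0=0,\qquad s_i=2^{\lfloor u_i/M\rfloor},\qquad u_{i+1}=u_i+s_i.$$

Say that index $i$ lies in band $B$ if $\lfloor u_i/M\rfloor=B$. In that band, $s_i=2^B$ and $\theta^{u_i}\le16^{-B}$. A band $B<\kappa$ contains exactly $M/2^B$ indices, and every later band contains at most one. In particular, $u_I=\kappa M$ for $I=2M-2$.

Use the depths
$$(v_1,\dots,v_\tau)=(u_I,\dots,u_1,\ u_0,\ u_1,\dots,u_{\tau-I-1}).$$
Give the first $I$ phases weight $(1+20/M)\bar\omega$ and the others weight $\bar\omega$, where $\bar\omega$ makes the sum $\tau$. All weights lie in $[(1+\varepsilon/2)^{-1},1+\varepsilon/2]$. Since $\beta\le\varepsilon/4$, condition (2) holds.

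Pairing each rising step with the corresponding falling step gives
$$\frac\Gamma{\bar\omega}\ \ge\ \frac{20}M\sum_{i<I}\theta^{u_{i+1}}s_i-\sum_{i<I}\theta^{u_i}(1-\theta^{s_i})s_i-\sum_{i\ge I}\theta^{u_i}s_i.$$
We bound the three sums separately.

- Band 0 alone contributes $\sum_{i=1}^M\theta^i=\theta(1-\theta^M)M/3\ge M/4$ to the first.
- Since $1-\theta^s\le3s/M$, the second is at most $\sum_{B\ge0}(M/2^B)\,16^{-B}\,(3/M)\,4^B=24/7$.
- The third is at most $\sum_{B\ge\kappa}8^{-B}<1/2$.

Therefore $\Gamma\ge\bar\omega(5-24/7-1/2)\ge\bar\omega\ge2/3$, and $a\le\theta^{v_\tau}$.

The numbers $D_i=u_{I+i}/M-\kappa$ satisfy $D_0=0$ and $D_{i+1}=D_i+2^{D_i}$. By induction, $2^{D_i}\ge\operatorname{tow}(i)$. Now $v_\tau=u_{I+i}$ for $i=\tau-4M+3$, and $\operatorname{tow}(i)\ge T$ for this $i$. Hence
$$a\le16^{-\kappa-D_i}\le\frac1{M^4T}.$$

Since $\log(1/\theta)\ge3/M$ and $v_1=\kappa M$, we have $J+v_1\le2M^2\log n$. It follows that $e^{a(J+v_1)}\le n^{1/T}$. Also $\theta^{v_1}\ge M^{-5}$, so $\gamma\ge1/(8\tau M^6)$. Thus
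$$\frac\beta{8H}\ge\frac{n^{-1/T}}{1024\,\tau^2M^8\log n}.$$
Proposition 1 and $M<80/\varepsilon$ complete the proof. ∎

### A.3 Proof of Proposition 2

Let $\Pi=\mathbf 1d_\pi^\top$. The operator $P^{3\tau}-\Pi=(P^\tau-\Pi)^3$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1(d_\pi)$. By interpolation, its norm on $L^2(d_\pi)$ is at most $1/2$. Telescoping then gives, for every $f$,
$$\|f-\Pi f\|_\pi\le2\|f-P^{3\tau}f\|_\pi\le6\tau\|f-Pf\|_\pi. \tag{8}$$

Let $G_n(w)$ be the vector inside the norm in (3), let $G(w)$ be its expectation, and put $\zeta=\sup_{\|w\|\le1}\|G_n(w)-G(w)\|$. We have
$$\|(1,w)\|^2\le2,\qquad\|(R,x'-x)\|^2\le5,\qquad\mathbb E\|\Sigma^{-1/2}\tilde x\|^2\le K.$$
A second-moment bound in Frobenius norm therefore gives $\mathbb E\zeta^2\le10K/n$. Since $G(w^*)=0$, the choice of $\hat w$ gives $\|G(\hat w)\|\le2\zeta$.

Put $f=\tilde x^\top(\hat w-w^*)$ and $e=f-Pf$. Then
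$$\mathbb E_\mu[fe]=-\big(\Sigma^{1/2}(\hat w-w^*)\big)^\top G(\hat w)\le2\zeta\|f\|_\mu.$$
As $f$ is centered under $d_\mu$, Assumption 2.2 shows that both $\|f\|_\mu$ and $\|f\|_\pi$ are at most $(1+\varepsilon)\|f-\Pi f\|_\pi$. By (8) and $\varepsilon\le1/25$, both are at most $6.25\tau\|e\|_\pi$.

For a stationary transition $(Z_0,Z_1)$, we have $\mathbb E_\pi[fe]=\frac12\mathbb E(f(Z_0)-f(Z_1))^2\ge\frac12\|e\|_\pi^2$. Hence
$$\mathbb E_\mu[fe]\ge\tfrac12\|e\|_\pi^2-\varepsilon\|f\|_\pi\|e\|_\pi\ge\tfrac14\|e\|_\pi^2.$$
Combining the two bounds on $\mathbb E_\mu[fe]$ gives $\|e\|_\pi\le50\tau\zeta$. Because $\mathbb E_\pi e=0$, we obtain $|\mathbb E_\mu e|\le\varepsilon\|e\|_\pi\le2\zeta$.

Finally,
$$\hat r-r_\pi=(\mathbb E_n-\mathbb E)[(R,x'-x)]^\top(1,\hat w)-\mathbb E_\mu e.$$
Its expected absolute value is at most $\sqrt{10/n}+2\sqrt{10K/n}\le10\sqrt{K/n}$.

For the lower bound, take two states $y=\pm1$, uniform $d_\mu$, and $r=x=y$. Let the next state be independent of the current one, with mean $\pm\varepsilon/(4\sqrt n)$. This mean is the reward rate, and Assumptions 2.1–2.3 hold. The two sample laws have Kullback–Leibler divergence at most $1/2$. Pinsker's and Le Cam's inequalities give the claim. ∎

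### A.4 Proof of Lemma 1

The case $g=0$ is trivial, so normalize $\mathbb E_\pi g^p=1$. Let $(Z_t)$ be the stationary target chain, and define
$$Y_t=g(Z_t)^p,\qquad V_t=Y_{t+1}-Y_t+p\,g(Z_t)^{p-1}\big(g(Z_t)-g(Z_{t+1})\big).$$
By stationarity, $\Phi=\mathbb EV_t$ does not depend on $t$.

**Step 1: Two pointwise bounds.** With $u=g(Z_t)$ and $v=g(Z_{t+1})$,
$$V_t-(v^{p/2}-u^{p/2})^2=2u^{p/2}\Big[v^{p/2}-u^{p/2}-\tfrac p2u^{p/2-1}(v-u)\Big].$$
The bracket is nonnegative by convexity, so
$$V_t\ge\big(\sqrt{Y_{t+1}}-\sqrt{Y_t}\big)^2. \tag{9}$$
Next, if $4\le D\le p$ and $Y_{t+1}<e^{-D}Y_t$, then
$$V_t\ge Y_t\big[p(1-e^{-D/p})-1\big]\ge Y_t(D/2-1)\ge DY_t/4. \tag{10}$$

**Step 2: Mixing forces $\Phi\ge64\varepsilon^2$.** Suppose instead that $\Phi<64\varepsilon^2$. Let $t_0=\min\{\tau,\lfloor1/(64\varepsilon)\rfloor\}$, so that $p=\operatorname{tow}(\tau-t_0+4)$. For $t_0\le t\le\tau$, put
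$$L_t=\operatorname{tow}(t-t_0+5)^{1/3},\qquad E_t=\{Y_0\le L_tY_t\}.$$
Here $L_{t_0}=2^{65536/3}$. For $t_0\le t<\tau$ we have
$$4\le L_t^2\le p,\qquad L_{t+1}=2^{L_t^3/3}\ge L_te^{L_t^2}.$$

On $E_{t_0}^c$, $Y_{t_0}<Y_0/4$, and so $Y_0\le4(\sqrt{Y_0}-\sqrt{Y_{t_0}})^2$. By (9) and the triangle inequality in $L^2$,
$$\mathbb E[Y_0;E_{t_0}^c]\le4t_0^2\Phi\le1/16.$$

On $E_t\setminus E_{t+1}$, we have $L_{t+1}Y_{t+1}<Y_0\le L_tY_t$, and hence $Y_{t+1}<e^{-L_t^2}Y_t$. Applying (10) with $D=L_t^2$ gives $Y_0\le4V_t/L_t$ on this event. Since $V_t\ge0$,
$$\mathbb E[Y_0;E_t\setminus E_{t+1}]\le4\Phi/L_t\le256/L_t.$$
These bounds sum to less than $1/16$. Therefore $\mathbb E[Y_0;E_\tau^c]<1/8$.

By Assumption 2.1, however, $Y_\tau=0$ with probability at least $1/2-1/4$ from every starting point. Since $\{Y_0>0,\ Y_\tau=0\}\subseteq E_\tau^c$, this gives $\mathbb E[Y_0;E_\tau^c]\ge1/4$, a contradiction.

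**Step 3: Changing the distribution.** Let $\rho=d_\mu/d_\pi$, so that $\rho\ge1/2$ and $|\rho-1|\le\varepsilon$. By Cauchy–Schwarz and (9), $\mathbb E|Y_1-Y_0|\le2\sqrt\Phi$. As $\mathbb E(Y_1-Y_0)=0$,
$$
\begin{aligned}
p\,\mathbb E_\mu[g^{p-1}(g-Pg)]&=\mathbb E[\rho(Z_0)V_0]-\mathbb E[(\rho(Z_0)-1)(Y_1-Y_0)]\\
&\ge\Phi/2-2\varepsilon\sqrt\Phi\ \ge\ 16\varepsilon^2.
\end{aligned}
$$
The last step uses $\sqrt\Phi\ge8\varepsilon$. ∎

### A.5 Proof of Theorem 3

**Step 1: Uniform convergence.** Let $\zeta$ be the supremum, over $u,t,w,\bar r$, of the absolute difference between the average in (4) and its expectation. The TD error equals $\psi^\top(1,\bar r,w)$, where $\psi=(R,-1,x'-x)$ and $\|\psi\|^2\le6$. So
$$\zeta\le\sqrt3\,\sup_{u,t}\big\|(\mathbb E_n-\mathbb E)[1\{u^\top x\ge t\}\psi]\big\|.$$

Symmetrize and condition on the sample. By Sauer's lemma, half-spaces select at most $(n+1)^{K+1}$ subsets of it. For each subset, the norm of the Rademacher average has mean at most $\sqrt{6/n}$. By bounded differences, it is sub-Gaussian about its mean with variance proxy $6/n$. Taking the maximum gives $\mathbb E\zeta\le C\sqrt\chi$. Also $\zeta\le8$, because TD errors are bounded by 4.

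Now fix the sample and put
$$f=X(\hat w-w^*)/4,\qquad\Delta=(\hat r-r_\pi)/4,\qquad\eta=\zeta/2,\qquad\Lambda=(\eta/\varepsilon^2)^{1/p}.$$
Then $\max f-\min f\le1$ and $\eta\le4\Lambda$.

The true parameters have population objective zero, so the estimate has population objective at most $2\zeta$. Its conditional mean TD error is $4(Pf-f-\Delta)$. For monotone $\varphi:\mathbb R\to[0,1]$, each set $\{\varphi(f)>t\}$ is cut out by a half-space of features. Integrating over $t\in[0,1]$ gives
$$\big|\mathbb E_\mu[\varphi(f)(f-Pf+\Delta)]\big|\le\eta. \tag{11}$$
Property (11) is preserved by negating $(f,\Delta)$ and by adding a constant to $f$. We may therefore assume that $\Delta\ge0$ and that 0 is a median of $f$ under $d_\pi$. Then $|f|\le1$.

**Step 2: The reward rate.** Write $\|\cdot\|_p$ for the $L^p(d_\pi)$ norm, and let $g=f_+$. On $\{f\ge0\}$ we have $f-Pf\ge g-Pg$. Lemma 1 and (11) with $\varphi(f)=g^{p-1}$ give
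$$\frac{16\varepsilon^2}p\|g\|_p^p\le\eta,\qquad\text{so}\qquad\|g\|_p\le2\Lambda.$$
Next use $\varphi(f)=1\{f\ge0\}$. This gives
$$\Delta\,d_\mu(f\ge0)\le\eta+\mathbb E_\mu[Pg]\le\eta+2\mathbb E_\pi g\le8\Lambda. \tag{12}$$
Since $d_\mu(f\ge0)\ge1/4$, we obtain $\Delta\le32\Lambda$. By Jensen's inequality, $\mathbb E\Lambda\le C(\chi/\varepsilon^4)^{1/(2p)}$. This proves the first bound.

**Step 3: The value function.** Let $\bar g=(-f)_+$. On $\{f<0\}$ we have $Pf-f\ge\bar g-P\bar g$. Lemma 1 and (11) with $\varphi(f)=\bar g^{p-1}$ give
$$\frac{16\varepsilon^2}p\|\bar g\|_p^p\le\eta+2\Delta\|\bar g\|_p^{p-1}.$$
Thus $\|\bar g\|_p\le\max\{2\Lambda,\ p\Delta/(4\varepsilon^2)\}$. Since $\operatorname{err}(X\hat w)\le4\sqrt2\,(\|g\|_p+\|\bar g\|_p)$, the second bound follows.

**Step 4: The logarithmic bound.** For $\lambda>0$, use $\varphi(f)=e^{\lambda(f-\max f)}$, whose values lie in $[e^{-\lambda},1]$. Apply Jensen's inequality to the law of $(Z,Z')$ reweighted by $\varphi(f(Z))$. Since $d_\mu^\top P\le4d_\mu^\top$,
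$$\frac{\mathbb E_\mu[\varphi(f)(Pf-f)]}{\mathbb E_\mu\varphi(f)}\le\frac1\lambda\log\frac{\mathbb E_\mu[Pe^{\lambda f}]}{\mathbb E_\mu e^{\lambda f}}\le\frac{\log4}\lambda.$$
By (11), $\Delta\le(\log4)/\lambda+\eta e^\lambda$. Taking $\lambda=\frac14\log(1/\chi)$ and then expectations gives the last bound. ∎

### A.6 Proof of Proposition 3

Take $p=129\tau$, and let $g\ge0$ satisfy $\nu(g=0)\ge1/2$ and $\mathbb E_\pi g^p=1$. In the notation of Section A.4, $V_0=(p-1)Y_0$ whenever $g(Z_1)=0$. This event has probability at least $1/(2\tau)$ from every start. Hence
$$\Phi\ge\frac{p-1}{2\tau}\ge64\varepsilon^2.$$
Steps 1 and 3 of Section A.4 now give the conclusion of Lemma 1 for this $p$ and $g$.

Repeat Steps 1 and 2 of Section A.5, centering $f$ at a median under $\nu$. Since $d_\pi\ge\nu/\tau$, we have $d_\mu(f\ge0)\ge1/(4\tau)$. Inequality (12) gives $\Delta\le32\tau\Lambda$, and taking expectations proves the claim. ∎
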